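# A SHORT PROOF OF STRONG CONVERGENCE OF AN ITERATIVE ALGORITHM FOR THE SPLIT VARIATIONAL INCLUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu proved that an explicit viscosity type algorithm converges strongly to a common solution of a split variational inclusion problem and a nonexpansive fixed point problem in Hilbert spaces. They assume that such a solution exists, that the constants lie in suitable ranges, and that the control sequence tends to zero, is not summable and has bounded variation. We give a short self-contained proof of their theorem by summing one inequality over blocks of indices. The proof needs no asymptotic regularity step, no appeal to the demiclosedness principle and no convergence lemma for recursive inequalities.

*2010 Mathematics Subject Classification:* 47H09, 47H10, 49J40.

*Keywords:* Split variational inclusion, nonexpansive mapping, viscosity method, weighted mean.

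## 1. Introduction

Consider two real Hilbert spaces $H_1$ and $H_2$, maximal monotone operators $B_i:H_i\to 2^{H_i}$ $(i=1,2)$, and a bounded linear operator $A:H_1\to H_2$. The *split variational inclusion problem*, a special case of a problem of Moudafi [10], asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1(x),\ \ 0\in B_2(Ax)\}.$$
We look for a solution that is also fixed by a nonexpansive mapping $S:H_1\to H_1$, and we write $C=Fix(S)\cap\Gamma$.

In 2012, Byrne, Censor, Gibali and Reich [6] approximated points of $\Gamma$ by means of the operator
$$U=J_\lambda^{B_1}\big(I+\beta A^*(J_\lambda^{B_2}-I)A\big),\qquad J_\lambda^{B}=(I+\lambda B)^{-1},\tag{1.1}$$
where $0<\beta<2/\|A\|^2$. Kazmi and Rizvi [7] then used $U$ in a viscosity method for finding a point of $C$.

In 2015, Zhang and Xu [15] joined that method to the scheme of Tian [11] and obtained the algorithm
$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n+\beta A^*(J_\lambda^{B_2}-I)Ax_n\big),\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Su_n,\end{cases}\tag{1.2}$$
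where $V$ and $F$ are Lipschitzian and $F$ is strongly monotone. Under the hypotheses of Theorem 3.1 below, with $\beta<1/\|A\|^2$, they proved strong convergence to the solution $\tilde x\in C$ of
$$\langle(\gamma V-\mu F)\tilde x,\,x-\tilde x\rangle\le0,\quad\forall\,x\in C.\tag{1.3}$$

Known observations already shorten their proof. The mapping $T=SU$ is nonexpansive and $Fix(T)=C$; compare [5, 6]. Moreover, (1.2) is an ordinary viscosity iteration for $T$, by the rearrangement that Körnlein [8, Section 2] records for Yamada's method [14]. The shortest earlier route known to us then follows the argument of Wittmann [12] and H.K. Xu [13]. For Halpern's iteration this is the textbook proof [3, Theorem 30.1], which is also the one formalized in 2026 in [1]. Once the iterates are known to be bounded, that route requires:

1. a convergence lemma for inequalities $a_{n+1}\le(1-t_n)a_n+e_n$, both for summable errors and for errors with $\limsup e_n/t_n\le0$;
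2. a recursion for $\|x_{n+1}-x_n\|$, which gives asymptotic regularity by the first case of the lemma;
3. the demiclosedness principle, to identify the weak cluster points;
4. a recursion for $\|x_n-\tilde x\|^2$, which gives convergence by the second case of the lemma.

In this paper we keep the known reductions, with full proofs, and replace these four items by one inequality with a free point $y$. We sum it over blocks of indices on which the $\alpha_j$ add up to about $\delta$. One choice of $y$ shows that a weak limit of the block means is a fixed point. Another gives $\limsup\|x_n-\tilde x\|^2=O(\delta)$. Consecutive iterates are never subtracted from each other.

The way we recognize a weak limit of means as a fixed point comes from the nonlinear ergodic theorems of Baillon [2] and Brézis and Browder [4]. Blocks of prescribed total step size are familiar from stochastic approximation [9]. Our contribution is to use these two devices in place of items 1–4. As a by-product, $\lambda$ and $\beta$ may vary with $n$, within suitable bounds, without any condition on their increments (Theorem 4.1).

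## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We disregard the trivial case $H_1=\{0\}$. The spectral radius of $A^*A$ is denoted by $L$, so that $L=\|A\|^2$.

**Definition 2.1.** A self-mapping $G$ of a Hilbert space is called

- *$k$-Lipschitzian* if $\|Gx-Gy\|\le k\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $k=1$;
- *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

We quote only Banach's contraction principle and the following textbook facts about Hilbert spaces (see [3]).

- Every bounded sequence has a weakly convergent subsequence.
- The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive. A point $p\in D$ equals $P_Dv$ if and only if $\langle v-p,x-p\rangle\le0$ for all $x\in D$.
- If $B$ is maximal monotone and $\lambda>0$, then $J=J_\lambda^B$ is single-valued and defined everywhere.

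For such a resolvent, put $R=I-J$. Then $Rx=0$ if and only if $0\in B(x)$. Since $Rx\in\lambda B(Jx)$, monotonicity gives $\langle Jx-Jy,Rx-Ry\rangle\ge0$. Hence
$$\|Rx-Ry\|^2\le\langle x-y,Rx-Ry\rangle,\qquad \|Jx-Jy\|^2+\|Rx-Ry\|^2\le\|x-y\|^2.\tag{2.1}$$

The next three lemmas are known. We prove them to keep the paper self-contained.

**Lemma 2.2.** (cf. [5, 6]) *Suppose that $S$ is nonexpansive, $C\ne\emptyset$, $\lambda,\beta>0$ and $\beta L<2$. Then $U$ and $T=SU$ are nonexpansive, $U$ fixes every point of $C$, and $Fix(T)=C$.*

*Proof.* Put $R_i=I-J_\lambda^{B_i}$ and $W=I-\beta A^*R_2A$, so that $U=J_\lambda^{B_1}W$. Apply the second inequality of (2.1) to $B_1$, expand $\|Wx-Wy\|^2$, and apply the first inequality to $B_2$. This gives
$$\|Ux-Uy\|^2\le\|x-y\|^2-\beta(2-\beta L)\|R_2Ax-R_2Ay\|^2-\|R_1Wx-R_1Wy\|^2.\tag{2.2}$$
So $U$ and $T$ are nonexpansive. For $q\in C$ we have $R_2Aq=0$, $Wq=q$ and $R_1q=0$, whence $Uq=Tq=q$.

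Conversely, let $Tx=x$ and take $q\in C$. Then $\|x-q\|\le\|Ux-Uq\|$, so (2.2) forces $R_2Ax=0$ and $R_1Wx=0$. Thus $Wx=x$, $x\in\Gamma$, $Ux=x$ and $Sx=Tx=x$. □

**Lemma 2.3.** (cf. [3, Proposition 4.23]) *Let $T:H_1\to H_1$ be nonexpansive. For each $y\in H_1$, the function*
$$h_y(x)=\|x-Ty\|^2-\|x-y\|^2$$
*is continuous and affine. The set $Fix(T)$ is closed and convex.*

*Proof.* The terms $\|x\|^2$ cancel, which proves the first assertion. If $Tx=x$, then $h_y(x)\le0$ for all $y$. The converse follows by taking $y=x$. So $Fix(T)$ is the intersection of the closed convex sets $\{h_y\le0\}$. □

**Lemma 2.4.** (cf. [8, 14]) *In the setting of Lemma 2.2, let $V$ be $\alpha$-Lipschitzian and let $F$ be $k$-Lipschitzian and $\eta$-strongly monotone, where $\alpha,k,\eta>0$. Let $\mu,\gamma>0$ and $\tau=\mu(\eta-\mu k^2/2)$, and suppose that $c=\tau-\gamma\alpha>0$. Then $c<1$, and*
$$Q=\gamma V+(I-\mu F)T$$
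*is $(1-c)$-Lipschitzian. Moreover, (1.3) has exactly one solution $\tilde x\in C$, and $\tilde x=P_C(I-\mu F+\gamma V)\tilde x$.*

*Proof.* Expanding the square, we get
$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\tau)\|x-y\|^2\le(1-\tau)^2\|x-y\|^2.$$
Hence $c<\tau\le1/2$, and $Q$ has Lipschitz constant $\gamma\alpha+1-\tau=1-c$. By Lemmas 2.2 and 2.3, $P_C$ is defined, so the contraction $P_CQ$ has a unique fixed point $\tilde x$. On $C$ we have $Q=I-\mu F+\gamma V$. Therefore the fixed points of $P_CQ$ are exactly the solutions of (1.3) in $C$. □

## 3. Main results

The following is [15, Theorem 3.1], with the range $\beta L<1$ enlarged to the range $\beta L<2$ of [6].

**Theorem 3.1.** *Let $H_1,H_2,B_1,B_2,A$ be as in Section 1, and let $S:H_1\to H_1$ be nonexpansive with $C=Fix(S)\cap\Gamma\neq\emptyset$. Let $V:H_1\to H_1$ be $\alpha$-Lipschitzian, and let $F:H_1\to H_1$ be $k$-Lipschitzian and $\eta$-strongly monotone, where $\alpha,k,\eta>0$. Put $\tau=\mu(\eta-\mu k^2/2)$ and assume that*
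$$0<\mu<2\eta/k^2,\qquad 0<\gamma<\tau/\alpha,\qquad\lambda>0,\qquad\beta>0,\qquad\beta L<2.$$
*Let $\{\alpha_n\}\subset(0,1)$ satisfy*

(i) $\alpha_n\to0$,

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$,

(iii) $\sum_{n=1}^\infty|\alpha_n-\alpha_{n-1}|<\infty$.

*Then, for every $x_0\in H_1$, the sequences $\{x_n\}$ and $\{u_n\}$ defined by (1.2) converge strongly to the unique solution $\tilde x\in C$ of (1.3), and $\tilde x=P_C(I-\mu F+\gamma V)\tilde x$.*

*Proof.* Take $T,Q,c,\tilde x$ from Section 2, and put $w=Q\tilde x-\tilde x=(\gamma V-\mu F)\tilde x$. The algorithm reads
$$u_n=Ux_n,\qquad x_{n+1}=\alpha_nQx_n+(1-\alpha_n)Tx_n.$$
Since $\alpha_jQ+(1-\alpha_j)T$ is $(1-c\alpha_j)$-Lipschitzian, every $y\in H_1$ satisfies
$$\|x_{j+1}-Ty-\alpha_j(Qy-Ty)\|\le(1-c\alpha_j)\|x_j-y\|.\tag{3.1}$$
In particular, $\|x_{j+1}-\tilde x\|\le(1-c\alpha_j)\|x_j-\tilde x\|+\alpha_j\|w\|$. By induction, $\|x_j-\tilde x\|\le\max\{\|x_0-\tilde x\|,\|w\|/c\}$, so $\{x_j\}$ is bounded. Squaring (3.1), we also obtain
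$$\|x_{j+1}-Ty\|^2\le(1-c\alpha_j)\|x_j-y\|^2+2\alpha_j\langle Qy-Ty,\,x_{j+1}-Ty\rangle.\tag{3.2}$$

Put $a_n=\|x_n-\tilde x\|^2$ and $\ell=\limsup_n a_n$, and fix $\delta>0$. Let $m=m(n)<n$ be the largest index for which
$$s_n:=\sum_{j=m}^{n-1}\alpha_j\ge\delta.$$
By (ii), $m$ exists for all large $n$ and tends to infinity. Since $s_n<\delta+\alpha_m$, condition (i) gives $s_n\to\delta$. The means
$$z_n=\frac1{s_n}\sum_{j=m}^{n-1}\alpha_jx_{j+1}$$
are bounded. From now on, let $n\to\infty$ along a subsequence for which $a_n\to\ell$ and $z_n\rightharpoonup z$ for some $z\in H_1$.

First, we take $y=z$ in (3.2) and show that $z\in C$. Put $b_j=\|x_j-z\|^2$. By boundedness, there is a constant $K$ such that, for all $j$, we have $b_j\le K$ and
$$h_z(x_{j+1})\le b_j-b_{j+1}+K\alpha_j.\tag{3.3}$$
The numbers $\varepsilon_m=\alpha_m+\sum_{j>m}|\alpha_j-\alpha_{j-1}|$ tend to $0$ by (i) and (iii), and $\alpha_j\le\varepsilon_m$ for $j\ge m$. Multiply (3.3) by $\alpha_j$ and sum by parts:
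$$\begin{aligned}\sum_{j=m}^{n-1}\alpha_jh_z(x_{j+1})&\le\alpha_mb_m+\sum_{j=m+1}^{n-1}(\alpha_j-\alpha_{j-1})b_j-\alpha_{n-1}b_n+K\sum_{j=m}^{n-1}\alpha_j^2\\&\le K\varepsilon_m(1+s_n).\end{aligned}\tag{3.4}$$
As $h_z$ is continuous and affine, the left side equals $s_nh_z(z_n)$ and tends to $\delta h_z(z)=\delta\|z-Tz\|^2$. The right side tends to $0$. Hence $z\in Fix(T)=C$.

Next, we take $y=\tilde x$ in (3.2), which gives
$$a_{j+1}-a_j\le-c\alpha_ja_j+2\alpha_j\langle w,x_{j+1}-\tilde x\rangle.\tag{3.5}$$
The right side is at most $M\alpha_j$, where $M=2\|w\|\sup_i\|x_i-\tilde x\|$. Hence $a_j\ge a_n-Ms_n$ for $m\le j<n$, and summing (3.5) over these $j$ yields
$$a_n-a_m\le-cs_n(a_n-Ms_n)+2s_n\langle w,z_n-\tilde x\rangle.$$
Here $a_n\to\ell$ and $\limsup a_m\le\ell$, while $\langle w,z-\tilde x\rangle\le0$ by (1.3). In the limit we get $0\le-c\delta(\ell-M\delta)$, that is, $\ell\le M\delta$.

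Since $M$ does not depend on $\delta$, it follows that $\ell=0$. Thus the whole sequence $\{x_n\}$ converges to $\tilde x$, and $u_n=Ux_n\to U\tilde x=\tilde x$. □

## 4. An extension of the result

A recursion for $\|x_{n+1}-x_n\|$ has to compare the operators used at consecutive steps. The proof above makes no such comparison, so it also allows oscillating parameters. Nothing in this section is needed for Theorem 3.1.

**Theorem 4.1.** *Theorem 3.1 remains true if $\lambda$ and $\beta$ are replaced, at step $n$ of (1.2), by any numbers $\lambda_n$ and $\beta_n$ such that*
$$\lambda_n\ge\lambda>0,\qquad 0<\beta\le\beta_n\le\beta',\qquad\beta'L<2,$$
*where $\lambda,\beta,\beta'$ are constants.*

*Proof.* Keep $R_i,W,U,T$ for the operators built from $\lambda,\beta$, and write $R_{i,j},W_j$ for those built from $\lambda_j,\beta_j$. The objects $C,c,\tilde x,w$ do not depend on these parameters. So (3.1) still holds for $y=\tilde x$, and it gives boundedness and (3.5) as before. We only have to prove again that $z\in C$.

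Put $r_j=\|R_{2,j}Ax_j\|+\|R_{1,j}W_jx_j\|$ and $\kappa=\frac12\min\{1,\beta(2-\beta'L)\}$. By (2.2), $\|u_j-\tilde x\|^2\le a_j-\kappa r_j^2$. Since $\|x_{j+1}-Su_j\|=O(\alpha_j)$, we get
$$\kappa r_j^2\le a_j-a_{j+1}+O(\alpha_j).$$
Summation by parts as in (3.4) gives $\sum_{j=m}^{n-1}\alpha_jr_j^2\to0$. By the Cauchy–Schwarz inequality,
$$\sum_{j=m}^{n-1}\alpha_jr_j\to0.\tag{4.1}$$

For $x\in H_i$, put $v=R_ix$, $v'=R_{i,j}x$ and $t=\lambda/\lambda_j\le1$. Monotonicity of $B_i$ gives $\langle v'-v,v-tv'\rangle\ge0$. Hence $\|v\|^2\le(1+t)\langle v,v'\rangle$, and so $\|R_ix\|\le2\|R_{i,j}x\|$. It follows that
$$\|Ux_j-u_j\|\le\|Wx_j-W_jx_j\|+\|R_1W_jx_j\|+\|R_{1,j}W_jx_j\|\le3(\beta'\|A\|+1)r_j.$$
Therefore $\|x_{j+1}-Tx_j\|=O(\alpha_j+r_j)$. Since $\|Tx_j-Tz\|\le\|x_j-z\|$, inequality (3.3) holds with an additional term $O(r_j)$. By (4.1), its contribution to (3.4) tends to $0$. Thus $z\in C$, and the rest of the proof is unchanged. □

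**Remark 4.2.** The extension to strict pseudo-contractions in [15, Theorem 4.1] also follows, by the device used there. Instead of nonexpansiveness, suppose that for some $\theta\in[0,1)$ and all $x,y\in H_1$,
$$\|Sx-Sy\|^2\le\|x-y\|^2+\theta\|(I-S)x-(I-S)y\|^2.$$
For $\theta\le\omega<1$, the mapping $\hat S=\omega I+(1-\omega)S$ has the same fixed points as $S$, and
$$\begin{aligned}\|\hat Sx-\hat Sy\|^2&=\omega\|x-y\|^2+(1-\omega)\|Sx-Sy\|^2-\omega(1-\omega)\|(I-S)x-(I-S)y\|^2\\&\le\|x-y\|^2.\end{aligned}$$
So Theorems 3.1 and 4.1 apply to (1.2) with $\hat S$ in place of $S$.
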